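# On the Network Discovery Problem: the Deterministic Competitive Ratio Is Nearly Linear

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study network discovery, the online form of the metric dimension problem, in which an unknown connected graph on $n$ vertices is accessed through breadth-first-search queries. We prove that every deterministic algorithm has competitive ratio $\Omega(n/\log^6 n)$, both with layered-graph queries and with distance queries. The earlier lower bounds were $3$ and $\Omega(\sqrt n)$ respectively, and $n$ is a trivial upper bound. We also prove that a deterministic algorithm which sees the graph only through $o(n/\log^5 n)$ such queries cannot approximate the metric dimension or the edge metric dimension within a ratio $o(n/\log^6 n)$.

**Keywords:** Metric dimension · Edge metric dimension · Network discovery · Competitive ratio · Query complexity

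## 1 Introduction

Metric generators go back to Slater [11] and to Harary and Melter [4], who asked how few landmarks suffice to identify every vertex of a network by its distances to them.

Let $G=(V,E)$ be a simple connected graph with $n$ vertices and $m$ edges. A set $S\subseteq V$ is a *metric generator* if the vectors $(d(s,x))_{s\in S}$, $x\in V$, are pairwise different. For an edge $e=xx'$ put $d(s,e)=\min\{d(s,x),d(s,x')\}$. The set $S$ is an *edge metric generator* if the vectors $(d(s,e))_{s\in S}$, $e\in E$, are pairwise different. The least sizes of such sets are the *metric dimension* $\dim(G)$ and the *edge metric dimension* $\dim_e(G)$.

Both parameters can be approximated by deterministic greedy algorithms. Khuller et al. [9] obtained the ratio $2\ln n+O(1)$ for $\dim(G)$, and Hauptmann et al. [5] lowered it to $1+\ln n+\ln(\log_2 n)$. Kelenc et al. [8] introduced $\dim_e(G)$ and gave an $O(\log m)$-approximation. Huang et al. [6], whose paper is our starting point, used an entropy potential on the edges to obtain the ratio $1+\ln m+\ln(\log_2 m)$. (Their statement has $n$ in place of $m$, but the potential starts at $\log_2(m!)$. The ratio is $O(\log n)$ in either case.)

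These algorithms compare all possible landmarks, so they use the distances from every vertex. In an unknown network, measuring the distances from a vertex amounts to placing a landmark there. We ask whether a deterministic algorithm can find a good generator without first measuring almost everywhere.

There are two standard models of measurement. A *layered-graph query* at $z$ returns all edges $xx'$ with $d(z,x)\ne d(z,x')$, and hence also all distances from $z$. A *distance query* at $z$ returns only these distances. In the *network discovery problem*, the algorithm knows $V$ and makes queries until only one connected graph agrees with the answers. Its *competitive ratio* is the maximum, over connected graphs $G$ on $V$, of the number of queries it makes divided by the least number of queries that determine $G$. For layered-graph queries this least number is $\dim(G)$ [1].

Beerliova et al. [1] introduced the problem. For layered-graph queries they gave a randomized $O(\sqrt{n\log n})$-competitive algorithm and showed that no deterministic algorithm has ratio below $3$. Sen and Muralidhara [10] gave a Monte Carlo algorithm with ratio $O(\log^2 n)$. For distance queries, Erlebach et al. [3] gave a randomized $O(\sqrt{n\log n})$-competitive algorithm and a deterministic lower bound $\Omega(\sqrt n)$. We know of no better published deterministic lower bounds.

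We determine the deterministic ratio in both models up to a polylogarithmic factor.

| Queries | Earlier lower bound | This paper | Querying every vertex |
|---|---|---|---|
| Layered-graph | $3$ [1] | $\Omega(n/\log^6 n)$ | at most $n$ |
| Distance | $\Omega(\sqrt n)$ [3] | $\Omega(n/\log^6 n)$ | at most $n$ |

In particular, none of the three randomized guarantees above can be attained deterministically. We also show that $\Omega(n/\log^5 n)$ queries are needed to approximate $\dim(G)$ or $\dim_e(G)$ deterministically within $o(n/\log^6 n)$. Thus the $n$ searches used by the greedy algorithms are nearly optimal when the graph is accessible only through queries. All our bounds are unconditional and allow unlimited computation between queries.

The proof is an adversary argument. An edge can be inserted unnoticed between two vertices that no query has distinguished. The difficulty is that the final graph must have a small generator, although its distances to the queried vertices have already been announced. Our adversary keeps many candidate generators at the leaves of a binary tree made with hidden edges. Vertices exposed by a query are attached to the current root, so that every current leaf identifies them. The queried part of the tree is then replaced, by the node-copying idea of Driscoll et al. [2] for persistent data structures. The vertices of the tree must be identified as well, and for this we use three families of copies which identify one another cyclically. The identifiers are superimposed codes, as introduced by Kautz and Singleton [7].

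Section 2 constructs the graphs and presents the adversary. Section 3 analyzes it and derives the lower bounds.

## 2 Adversary Algorithm

From now on, a query is a layered-graph query unless stated otherwise. We begin with two elementary facts about queries. The first underlies the model of [1].

**Lemma 2.1.** *Let $G'$ arise from $G$ by adding edges, each of which joins two vertices at the same distance from $z$ in $G$. Then the query at $z$ has the same answer in $G$ and $G'$.*

*Proof.* The function $d_G(z,\cdot)$ changes by at most one along every edge of $G'$, so no distance from $z$ decreases. Hence the distances are unchanged and the new edges are not reported. □

The next definition follows the way in which edges and non-edges are discovered in [3].

**Definition 2.2.** A vertex $s$ *separates* $x$ and $x'$ if $|d(s,x)-d(s,x')|\ge2$. It *confirms* an edge $e$ if $e$ has an end $x\neq s$ such that every shortest path from $x$ to $s$ starts with $e$. A set $S$ is a *certificate* of $G$ if every two distinct non-adjacent vertices are separated by a member of $S$ and every edge is confirmed by a member of $S$.

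**Lemma 2.3.** *Let $S$ be a certificate of $G$. Then the distance queries at $S$ determine $G$, and $S$ is a metric generator. If $G$ is triangle-free, then $S$ is also an edge metric generator.*

*Proof.* Let $G'$ have the same distances from $S$ as $G$. A separated pair cannot be an edge of $G'$, so $G'\subseteq G$. If $s$ confirms $xx'$ at the end $x$, then $x'$ is the only neighbour of $x$ in $G$ that is nearer to $s$. Since $x$ has such a neighbour in $G'$, the edge $xx'$ belongs to $G'$. Thus $G'=G$.

The vertices of a separated pair or a confirmed edge have different distances from the member of $S$ concerned. So $S$ is a metric generator.

If $G$ is triangle-free and $e\ne e'$ are edges, there are distinct non-adjacent vertices $x\in e$ and $x'\in e'$. By symmetry assume $d(s,x')\ge d(s,x)+2$ for some $s\in S$. Then $d(s,e')\ge d(s,x')-1>d(s,x)\ge d(s,e)$. □

We now construct the graphs. For an integer $h$, put
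$$T=2^{h-2},\quad \kappa=h+2,\quad R=8\kappa^2,\quad M=50(h+1)T,\quad k=\lceil64\ln M\rceil,\quad K=2k.$$
We take $h\ge 2$ so large that $K\le M$, and write $[K]=\{1,\dots,K\}$.

**Definition 2.4.** The weighted graph $B$ has the vertices $(f,i)$ with $f\in\mathbb Z_3$ and $0\le i\le h+1$, called *hubs*. It has a *short* edge $(f,i)(f,i+1)$ of length $2\kappa$ for $i\le h$, and a *long* edge $(f,i)(f+1,0)$ of length $2\kappa^2$ for every $i$. Its metric is denoted by $\rho$.

A long edge is longer than $h+1$ short edges together. Consequently the shortest paths of $B$ are exactly
$$(f,i),(f,i+1),\dots,(f,j)\qquad\text{and}\qquad(f,i),(f+1,0),(f+1,1),\dots,(f+1,j)\tag{1}$$
and their reversals. All lengths are multiples of $2\kappa$, so every other walk exceeds the distance between its ends by at least $2\kappa$.

**Definition 2.5.** For each *level* $i\in\{0,\dots,h\}$ take $10T$ *cells*. A cell has five *pins*, namely four *inputs* and one *output*. Cells and pins are only indices, and the pins are numbered $1,\dots,M$.

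For every pin $r$, every $f\in\mathbb Z_3$ and every $\beta\in[K]$, create two vertices: the *port* $p=(r,f,\beta)$, whose *colour* is $\beta$, and its *tag* $p^*$. Ports and tags are called *sockets*. Each socket has a hub as its *type*. If $r$ belongs to a cell of level $i$, then $p$ has type $(f,i)$ when $r$ is an input and $(f,i+1)$ when $r$ is the output. The tag $p^*$ has type $(f+1,0)$.

Insert the following paths, called *wires*, each with new inner vertices:

- for each edge of $B$, a wire of the same length between its hubs;
- a wire of length $\kappa$ from each socket to its type;
- a wire of length $2\kappa$ from $(r,f,\beta)$ to $(r',f,\beta)$ whenever $r$ is an input and $r'$ is the output of the same cell;
- a wire of length $2\kappa^2$ from each port to its tag.

A *link* is a single edge between two sockets of the same type. For a set $F$ of links, the *core* $C(F)$ is the graph formed by the wires and $F$.

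Only links will be hidden from the algorithm. We extend $\rho$ to sockets by replacing each socket with its type.

A *stub* of a socket is its neighbour on one of its wires. Every socket has between two and six stubs. Every stub belongs to only one socket, and no two stubs are adjacent. A *selection* is a set consisting of exactly one stub of each socket.

**Lemma 2.6.** *(a) There are sets $D_1,\dots,D_M\subseteq[k]$, none of which is contained in the union of at most three others.*

*(b) There is a family $\mathcal A$ of $O(h)$ selections such that, for every stub $v$ and every wire $W$, some $A\in\mathcal A$ contains $v$ and contains no vertex of $W$ other than $v$.*

*Proof.* (a) Choose the sets independently and uniformly. The probability of failure is at most $M^4(15/16)^k<1$.

(b) Let each socket choose a stub independently and uniformly. A wire contains at most two stubs, and they belong to different sockets. So a given pair $(v,W)$ is served with probability at least $\frac16\cdot\frac14$. There are $2^{O(h)}$ pairs. By the union bound, $O(h)$ independent selections serve all of them with positive probability. □

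Fix such sets and such a family. The *code* of the port $p=(r,f,\beta)$ and of its tag is
$$c(p)=c(p^*)=D_r\cup\{k+j:j\in D_\beta\}\subseteq[K].$$
Every code has at least two elements. Two distinct ports of the same type have incomparable codes, and so do two distinct tags of the same type.

**Definition 2.7.** The graph $G(F)$ arises from $C(F)$ as follows. For each $A\in\mathcal A$, add a vertex $s_A$, called a *beacon*, and join it to every $v\in A$ by a new path of length $R$. This path is a *spoke* with *foot* $v$. Finally, attach a pendant path, the *tail*, to one hub.

There are $6KM=O(Th^2)$ sockets. Thus $G(F)$ has $O(Th^5)$ vertices outside the tail. The tail may have any length, including zero, and serves only to adjust the number of vertices.

A cell is the *home* of its sockets, of the inner vertices of the wires at these sockets, and of the inner vertices of the spokes with feet on these wires. Every vertex has at most one home.

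A path of the core between hubs or sockets projects to a walk in $B$: replace each socket by its type, and contract the links and the socket–hub wires. A path of the core between sockets is *straight* if it contains no hub and projects to a shortest path of $B$. A single socket counts as a straight path. Let $\varepsilon(p,q)$ be the minimum of $2\kappa$ and the numbers of links on the straight paths from $p$ to $q$.

**Lemma 2.8.** *The following hold in $G(F)$ for every $F$.*

*(a) Every shortest path between vertices of the core lies in the core.*

*(b) For hubs $b,b'$, a socket $p$ and a core vertex $x$,*
$$d(b,b')=\rho(b,b'),\qquad d(b,p)=\rho(b,p)+\kappa,\qquad d(s_A,x)=R+d(x,A).$$
*In particular, $d(s_A,p)=R+1$.*

*(c) A path of the core between sockets $p,q$ that is not straight has length at least $\rho(p,q)+2\kappa$. Moreover, $d(p,q)=\rho(p,q)+\varepsilon(p,q)$.*

*Proof.* Every core vertex is within distance $\kappa^2+\kappa$ of a hub, and $\rho<4\kappa^2$. So the core has diameter less than $R$. A path that leaves the core and returns contains a whole spoke, which proves (a). The formula for $s_A$ holds because every path from $s_A$ to the core starts with a whole spoke.

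The length of a core path between hubs or sockets equals the length of its projection, plus $\kappa$ for each socket–hub wire, plus one for each link. A path from a hub to a socket uses at least one socket–hub wire. A path between sockets through a hub uses at least two. A projection that is not shortest costs at least $2\kappa$ extra. This gives all the lower bounds. The straight paths and the paths along the wires of $B$ attain them. □

**Lemma 2.9.** *Let $p,q$ be sockets of the same type and let $z$ be a vertex of $G(F)$. Suppose that $z$ has no home, or that no straight path joins a socket of its home to $p$ or $q$. Then $d(z,p)=d(z,q)$.*

*Proof.* For hubs, beacons and sockets this is Lemma 2.8. From an inner vertex of a wire, a shortest path to a socket passes through an end of the wire, by Lemma 2.8(a). Each end is a hub or a socket with the same home as $z$, so it is equidistant from $p$ and $q$. Hence so is $z$. The same argument now applies to spokes, using the foot and the beacon, and to the tail. □

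We can now describe the adversary. Each pin is initially *fresh* and may later become *spent*. Spending a spent pin has no effect. A socket is fresh if its pin is fresh, and a cell is *unused* if all its pins are fresh.

A *position* is a binary word of length at most $h$, and every word counts as a prefix of itself. A cell of level $i$ may be permanently *placed* at a position of length $i$. Several cells may be placed at the same position. To *join* pins $r$ and $r'$ means to add to $F$ the links $(r,f,\beta)(r',f,\beta)$ for all $f$ and $\beta$.

---

**Procedure** Get$(u)$

1. **if** no cell placed at $u$ has a fresh input **then**
2. &emsp;place an unused cell of level $|u|$ at $u$, and spend its output $r$.
3. &emsp;**if** $|u|<h$ **then** join $r$ to Get$(u0)$ and to Get$(u1)$.
4. Spend a fresh input of a cell placed at $u$, and **return** this input.

---

**Algorithm 1**

**Input:** a deterministic algorithm that makes $T$ queries.
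**Output:** two graphs $G_0$ and $G_1$.

1. Set $F\leftarrow\emptyset$.
2. **for** $t=1,\dots,T+1$ **do**
3. &emsp;$g_t\leftarrow$ Get(empty word).
4. &emsp;**if** $t\le T$ **then** receive the next query $z_t$. If $z_t$ has a home $a$, spend all pins of $a$. If moreover $a$ is placed at a position $u$, spend all pins of all cells placed at prefixes of $u$.
5. &emsp;**if** $t=T+1$ **then** spend all pins.
6. &emsp;For each port $p=(r,f,\beta)$ whose pin became spent in this round and each $\gamma\in c(p)$, add to $F$ the link between $p^*$ and $(g_t,f+1,\gamma)$.
7. &emsp;Set $F_t\leftarrow F$. If $t\le T$, answer the query $z_t$ according to $G(F_t)$.
8. Let $G_0$ be $G(F_T)$ with two more links for each cell that was unused at the end of round $T$. If its inputs are $r_1,\dots,r_4$, these links are $(r_1,0,1)(r_2,0,1)$ and $(r_3,0,1)(r_4,0,1)$.
9. **return** $G_0$ and $G_1=G(F_{T+1})$.

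---

The pins $g_t$ are called *gates*. The following properties can be read off from the algorithm.

- **(P1)** A link of $F_{T+1}$ is created in the round in which the pins of both its ends become spent. In particular, fresh sockets have no links.
- **(P2)** A link created by Get, called a *tree link*, joins an output port of a cell placed at some $w$ to an input port of the same colour in a cell placed at $w0$ or $w1$. Its ends have a type $(f,|w|+1)$. An output port has at most two tree links, and an input port has at most one.
- **(P3)** All other links of $F_{T+1}$ are *tag links*. In $G_1$, a tag $q$ of type $(f,0)$ is linked exactly to the ports $(g,f,\gamma)$ with $\gamma\in c(q)$, for a single gate $g$.

## 3 Theoretical Analysis

We first show that the adversary has enough cells and that some leaf of its tree is never replaced.

**Lemma 3.1.** *Procedure Get always finds an unused cell, and at least $T$ cells are unused at the end of round $T$. Some position of length $h$ receives exactly one cell during the whole run.*

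*Proof.* Consider any initial part of the run. Let $N_i$ be the number of placements at positions of length $i$, and let $Q_i$ be the number of calls at these positions. Then $Q_0\le T+1$ and $Q_i\le2N_{i-1}$.

A further cell is placed at a position only when the preceding one has no fresh input. That cell has either served four calls or lost a fresh input in line 4 of Algorithm 1. At any time, each position has at most one cell with a fresh input. Hence in each round at most one placed cell of level $i$ loses a fresh input in line 4. It follows that
$$N_i\le2^i+T+Q_i/4.$$
Induction on $i$ gives
$$N_i\le\tfrac43\,2^i+2T<8T.\tag{2}$$
At most $T$ unplaced cells have their pins spent in line 4. So more than $T$ cells of each level are unused until line 5 spends all pins. This proves the first two assertions.

Every position receives a cell in round 1. By (2), $N_h\le(\frac43+\frac12)2^h<2\cdot2^h$, which proves the last assertion. □

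**Lemma 3.2.** *Every answer given by Algorithm 1 is correct for both $G_0$ and $G_1$.*

*Proof.* Fix $t\le T$ and consider $G(F_t)$ at the end of round $t$. Suppose that $z_t$ has a home $a$. We claim that no straight path leads from a fresh socket to a socket of $a$.

Let $P$ be such a path. Its first vertex is $p$ or $p^*$, where $p=(r,f,\beta)$ and $r$ is a fresh pin of a cell $a'$. All pins of $a$ are spent, so $a'\ne a$. If $a'$ is unused, its sockets have no links, and $P$ cannot leave $a'$ without meeting a hub. Thus $a'$ is not unused. The pins of an unplaced cell are only ever spent all together, so $a'$ is placed at some position $u$ and $r$ is an input. Put $i=|u|$.

Neither $p$ nor $p^*$ has a link. Hence $P$ takes the wire from $p$ to the output port, which projects to the step from $(f,i)$ to $(f,i+1)$. By (1), all later steps of the projection are short edges that increase the second coordinate. So every later link is a tree link of a type $(f,j)$ with $j\ge i+1$.

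By (P2), such a link joins a cell placed at a word $w$ with $|w|\ge i$ to a cell placed at $w0$ or $w1$. If one of these two positions has the prefix $u$, so has the other. A wire between sockets stays in one cell. Therefore $P$ visits only cells placed at positions with the prefix $u$. In particular, $a$ is such a cell. But then line 4 has spent all pins of $a'$, a contradiction. This proves the claim.

By Lemma 2.9, whether or not $z_t$ has a home, it is equidistant in $G(F_t)$ from any two fresh sockets of the same type. By (P1) and line 8, every link of $G_0$ or $G_1$ outside $F_t$ joins two such sockets. Lemma 2.1 completes the proof. □

**Lemma 3.3.** *We have $\dim(G_0)\ge T$ and $\dim_e(G_0)\ge T$.*

*Proof.* Let $a$ be one of the cells treated in line 8, and let $p_1p_2$ and $p_3p_4$ be its two links. No link of $G_0$ joins $a$ to another cell, so no straight path does. By Lemma 2.9, every vertex that does not have home $a$ is equidistant from $p_1,\dots,p_4$. It distinguishes neither $p_1$ from $p_2$ nor $p_1p_2$ from $p_3p_4$. Thus a generator of either kind contains a vertex with home $a$. By Lemma 3.1, there are at least $T$ such cells. □

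It remains to find a small certificate of $G_1$. In the next three lemmas all distances refer to $G_1$. By Lemma 3.1, fix a position $u^\circ$ of length $h$ that received only one cell, and let $r^\circ$ be the output of this cell. Put
$$y_{f,\gamma}=(r^\circ,f,\gamma),\qquad Y=\{y_{f,\gamma}:f\in\mathbb Z_3,\ \gamma\in[K]\}.$$

**Lemma 3.4.** *(a) Let $y=y_{f,\gamma}$ and let $q$ be a socket of type $(f,0)$. On every straight path from $q$ to $y$, the first wire starts at a port of colour $\gamma$ and is followed by at least $h$ links. Moreover,*
$$\varepsilon(q,y)\ \begin{cases}=h&\text{if } q=(g,f,\gamma)\text{ for a gate } g,\\ =h+1&\text{if } q\text{ is a tag and }\gamma\in c(q),\\ \ge h+2&\text{if } q\text{ is a port of a colour other than }\gamma,\\ \ge h+3&\text{if } q\text{ is a tag and }\gamma\notin c(q).\end{cases}$$

*(b) Let $y=y_{f+1,\gamma}$ and let $q$ be a socket of type $(f,i)$. On every straight path from $q$ to $y$, the first wire leads from a port to its tag. Call a socket marked if it is a port whose code contains $\gamma$. Then*
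$$\varepsilon(q,y)\ \begin{cases}=h+1&\text{if } q\text{ is marked},\\ \ge h+2&\text{if } q\text{ is not marked},\\ \ge h+3&\text{if neither } q\text{ nor a socket linked to } q\text{ is marked}.\end{cases}$$

*Proof.* Note that $2\kappa>h+3$.

(a) By (1), the path projects to $(f,0),(f,1),\dots,(f,h+1)$. Each of its $h+1$ wires leads from an input port to an output port, so consecutive wires have a link between them. These wires and the tree links preserve colour. This proves the first assertion.

Every cell placed at a proper prefix of $u^\circ$ has its output joined to an input of a cell placed at the next prefix. Only one cell is placed at $u^\circ$. Hence, for every gate $g$, there is a straight path from $(g,f,\gamma)$ to $y$ with exactly $h$ links.

The links before the first wire are tag links, along which tags and ports alternate. By (P3), a tag needs one link to reach a port of colour $\gamma$ if its code contains $\gamma$, and the port reached then belongs to a gate. Any other tag needs at least three links. A port of another colour needs at least two.

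(b) By (1), the first wire leads from type $(f,i)$ to type $(f+1,0)$. So it leads from a port $p$ to $p^*$. The path consists of links from $q$ to $p$, this wire, and a straight path from $p^*$ to $y$. By (a), the last part needs exactly $h+1$ links if $p$ is marked, and at least $h+3$ otherwise. The three statements follow. □

**Lemma 3.5.** *Let $p\neq q$ be sockets of the same type.*

*(a) If $p$ and $q$ are not linked, some member of $Y$ separates them.*

*(b) If $p$ and $q$ are linked, some member of $Y$ confirms the link.*

*(c) For every stub $x$ of $q$, some member of $Y$ separates $p$ and $x$.*

*Proof.* Let the common type be $(f,i)$. By Lemma 2.8(c), we have $d(p,y)-d(q,y)=\varepsilon(p,y)-\varepsilon(q,y)$ for every $y\in Y$.

(a) If both are tags, take $\gamma\in c(p)\setminus c(q)$. Then $y_{f,\gamma}$ separates them by Lemma 3.4(a).

Suppose that both are ports. At most two ports are linked to $q$, and they have the colour of $q$. There is a $\gamma\in c(p)$ that lies neither in $c(q)$ nor in their codes. Indeed, if $p$ and $q$ have different colours, we find $\gamma$ in the second half of $[K]$. If they have the same colour, the pin of $p$ differs from the at most three other pins involved, and Lemma 2.6(a) applies. Now $y_{f+1,\gamma}$ separates $p$ and $q$ by Lemma 3.4(b).

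Finally, let $p=(r,f,\beta)$ be a port and let $q$ be a tag, with gate $g$ as in (P3). If $r\ne g$, take $\gamma\in D_r\setminus D_g$. Then $y_{f+1,\gamma}$ separates the pair by Lemma 3.4(b). If $r=g$, then $\beta\notin c(q)$ because the pair is not linked. So $y_{f,\beta}$ separates it by Lemma 3.4(a).

(b) First let $q$ be a tag and $p=(g,f,\gamma)$, and put $y=y_{f,\gamma}$. Every shortest path from $q$ to $y$ is straight and has $h+1$ links. By Lemma 3.4(a), it starts with a link to a port of colour $\gamma$. By (P3), this port is $p$.

Next let $pq$ be a tree link with input port $q$. It is the only link at $q$. Take $\gamma\in c(p)\setminus c(q)$ and $y=y_{f+1,\gamma}$. By Lemma 3.4(b), $\varepsilon(p,y)=h+1$ and hence $\varepsilon(q,y)=h+2$. So every shortest path from $q$ to $y$ is straight and has $h+2$ links. If it started with a wire, it would pass through $q^*$ and have at least $h+3$ links. Therefore it starts with $qp$.

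(c) Let $W$ be the wire containing $x$, and let $y\in Y$. A shortest path from $x$ to $y$ either passes through $q$, or extends to a path from $q$ to $y$ that starts with $W$. Hence, if no straight path from $q$ to $y$ starts with $W$, Lemma 2.8 gives
$$d(x,y)\ge\rho(q,y)+\min\{\varepsilon(q,y)+1,\ 2\kappa-1\}.\tag{3}$$
Here $2\kappa-1\ge h+3$. We distinguish three cases.

*Case 1: $p$ is a tag.* Choose $\gamma\in c(p)$ so that $\gamma\notin c(q)$ if $q$ is a tag, and so that $\gamma$ is not the colour of $q$ if $q$ is a port. Put $y=y_{f,\gamma}$. By Lemma 3.4(a), inequality (3) applies, $\varepsilon(p,y)=h+1$ and $\varepsilon(q,y)\ge h+2$. Thus $d(x,y)\ge d(p,y)+2$.

*Case 2: $p$ and $q$ are ports and $W$ leads to $q^*$.* Take $\gamma\in c(q)\setminus c(p)$ and $y=y_{f+1,\gamma}$. The route through $q^*$ gives $d(x,y)\le\rho(q,y)+h$. By Lemma 3.4(b), $d(p,y)\ge\rho(q,y)+h+2$.

*Case 3: $p$ is a port and Case 2 does not hold.* Choose $\gamma\in c(p)$, with $\gamma\notin c(q)$ if $q$ is a port. Put $y=y_{f+1,\gamma}$. By Lemma 3.4(b), inequality (3) applies, $\varepsilon(p,y)=h+1$ and $\varepsilon(q,y)\ge h+2$. Again $d(x,y)\ge d(p,y)+2$. □

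**Lemma 3.6.** *The graph $G_1$ is triangle-free and has a certificate of size $O(h)$.*

*Proof.* Every link has exactly one input port among its ends, so the links form a bipartite graph. A cycle that is not made of links contains a whole wire or spoke. Thus $G_1$ is triangle-free.

Let $S$ consist of $Y$, the hubs, the beacons, the midpoints of the wires between hubs, and the far end of the tail. Then $|S|=O(h)$. We use the following consequence of Lemma 2.8(b).

(∗) Along every wire, the distance from a suitable hub increases by one at each step.

For a wire with a hub as an end, take that hub. For a wire between sockets, take the type of its first end.

*Edges.* Links are confirmed by Lemma 3.5(b). The edges of the tail are confirmed by its far end, and the edges of a spoke by its beacon. An edge at a hub is confirmed by that hub. An edge between two inner vertices of a wire is confirmed by the hub in (∗), since shortest paths to that hub stay in the core. The edge between a socket $p$ and its stub $v$ is confirmed by any $s_A$ with $v\in A$, since $v$ is the only neighbour of $p$ in $A$.

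*Non-edges.* Let $x,x'$ be distinct and non-adjacent. If one of them lies in $S$, it separates the pair. If one lies on the tail, the far end of the tail separates the pair. Assume that neither happens. In each case below we also assume that the earlier cases do not apply, in either order of $x,x'$.

*Case 1: $x$ is an inner vertex of a spoke of $s_A$.* The ball of radius $R$ around $s_A$ consists exactly of its spokes. So $s_A$ separates the pair unless $x'$ lies on another spoke of $s_A$, possibly as its foot. In that situation, let $v\ne v'$ be the two feet, and let $j,j'$ be the distances of $x,x'$ from them along the spokes. We may assume $j'\le j\le R-1$.

Choose $A'\in\mathcal A$ with $v'\in A'$ and $v\notin A'$. Then $A'\ne A$, and $d(v,A')\ge2$ because stubs are non-adjacent. Therefore
$$d(s_{A'},x')\le R+j',\qquad d(s_{A'},x)\ge\min\{R+2+j,\ 3R-j\}=R+j+2.$$

*Case 2: $x$ and $x'$ lie on a common wire.* The hub in (∗) separates them.

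*Case 3: $x$ is an inner vertex of a wire between hubs.* Let this wire have length $L$. Its midpoint is at distance at most $L/2-1$ from $x$ and at least $L/2+1$ from $x'$.

*Case 4: each of $x,x'$ is a socket or an inner vertex of a wire with a socket as an end.* Put $j(x)=0$ if $x$ is a socket. Otherwise let $j(x)$ be the distance along its wire to the nearest socket end. Assume $j(x)\ge j(x')$.

If $j(x)\ge1$ and $A$ contains no vertex of the wire of $x$, then
$$d(x,A)\ge j(x)+1.\tag{4}$$
Indeed, a path to $A$ that leaves the wire through a socket has at least this length. A path that leaves it through a hub has length at least $1+(\kappa-1)\ge j(x)+1$.

If $j(x')\ge1$, use Lemma 2.6(b) to choose $A$ avoiding the wire of $x$ and containing the stub at distance $j(x')-1$ from $x'$ on its wire. By (4), $s_A$ separates the pair. If $j(x')=0$ and $j(x)\ge2$, choose any $A\in\mathcal A$ avoiding the wire of $x$. Then $d(x',A)=1$ and $d(x,A)\ge3$.

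In the remaining situation $x'$ is a socket $p$, and $x$ is a socket $q\ne p$ or a stub of such a socket. If $p$ and $q$ have the same type, Lemma 3.5 applies. Otherwise the type of $p$ is at distance $\kappa$ from $p$ and at least $3\kappa-1$ from $x$. □

We can now state the main result.

**Theorem 3.7.** *There are absolute constants $c_1,c_2>0$ such that, for every sufficiently large $n$, some integer $T\ge c_1n/\log^5n$ has the following property. For every deterministic algorithm that makes at most $T$ layered-graph queries to a connected graph on $n$ given vertices, there are connected graphs $G_0$ and $G_1$ on these vertices such that:*

1. *the algorithm makes the same queries and receives the same answers on $G_0$ and $G_1$;*
2. *$\dim(G_0)\ge T$ and $\dim_e(G_0)\ge T$;*
3. *$G_1$ has a set of at most $c_2\log n$ vertices which is a metric generator and an edge metric generator, and whose distance queries determine $G_1$.*

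*Proof.* Without the tail, the construction has at most $c\,2^hh^5$ vertices for an absolute constant $c\geq1$. Take the largest $h$ with $c\,2^hh^5\le n$, and choose the tail so that there are exactly $n$ vertices. Then $h\le\log_2n$ and $T=2^{h-2}=\Omega(n/\log^5n)$.

If the algorithm stops early, append arbitrary queries so that it makes exactly $T$. Run Algorithm 1. The first assertion follows from Lemma 3.2, since the algorithm is deterministic. The second is Lemma 3.3. The third follows from Lemmas 3.6 and 2.3. □

**Theorem 3.8.** *With layered-graph queries, and also with distance queries, every deterministic network discovery algorithm has competitive ratio $\Omega(n/\log^6n)$. The optimal deterministic ratio in both models is therefore $n^{1-o(1)}$.*

*Proof.* A distance query can be answered from a layered-graph query. So in either model we may apply Theorem 3.7 to the first $T$ queries of the algorithm. For large $n$ we have $G_0\ne G_1$, and both graphs agree with all the answers. Thus the algorithm makes more than $T$ queries on $G_1$, whereas $c_2\log n$ queries of either kind determine $G_1$.

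For the upper bound, querying all vertices determines the graph and gives a ratio at most $n$. □

**Theorem 3.9.** *Suppose that a deterministic algorithm accesses a connected $n$-vertex graph only through at most $c_1n/\log^5n$ layered-graph or distance queries, and always returns an edge metric generator. Then its approximation ratio is $\Omega(n/\log^6n)$. The same holds for metric generators, and for algorithms that return only an upper bound on $\dim_e(G)$ or on $\dim(G)$.*

*Proof.* The algorithm has the same output on the two graphs of Theorem 3.7. Correctness on $G_0$ forces this output to have size, or value, at least $T$. The optimum for $G_1$ is at most $c_2\log n$. □

We have not determined the exact power of $\log n$ in these bounds. Our graphs also have vertices of large degree, so the theorems do not settle the problem for graphs of bounded degree.
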